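# Lossless Convexification in Mid-course Trajectory Optimization: Counterexamples and a Short Proof under an Angle-of-Attack Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper re-examines the theorem of Kwon and Choi that the relaxed angle-of-attack constraint $u_1^2\le u_2$ holds with equality at every optimum of their linearized mid-course problem. In continuous time, where it is asserted and argued, the theorem is false. Two counterexamples satisfying its assumptions are given, and in one of them the optimum is unique. The conclusion is then proved under one added hypothesis: the optimal angle of attack stays a positive distance above its nose-down limit. The proof uses one scalar differential equation and no maximum principle, and it allows arbitrary contact with the altitude bounds. Without the added hypothesis, equality still holds after the last nose-down saturation. For a nondegenerate reference trajectory, it holds from the last altitude contact at or before that saturation.

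**Keywords** Lossless convexification · Second-order cone programming · State constraints · Trajectory optimization · Counterexample

## 1 Introduction

Mid-course guidance must bring a missile to a prescribed handover point and flight path angle with as much speed as possible. Lift is affine in the angle of attack $\alpha$ and drag is quadratic in it, so the controls $u_1=\alpha$ and $u_2=\alpha^2$ make the dynamics control-affine. Replacing $u_1^2=u_2$ by $u_1^2\le u_2$ and linearizing then gives a convex problem. Its solution is meaningful only if the inequality is tight, since any slack acts as drag that the vehicle cannot produce.

Tightness is usually derived from the maximum principle, as in powered descent [2, 3] and aerodynamically controlled flight [4]. Active state constraints are a known obstacle [5], and general sufficient conditions are given in [6]. For a landing problem without path constraints, Li et al. [7] describe the artificial drag and observe that the pointwise Hamiltonian can have optimizers that are not tight. Kwon and Choi [1, Theorem 2] assert tightness for the mid-course problem with altitude bounds. They assume only an inactive trust region and an interior final altitude.

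A different method is used for optimal power flow, where Farivar and Low [8] and Gan et al. [9] remove the slack and construct a better feasible point. The main proof below adapts their idea. It holds the flight path fixed and solves for the angle of attack, which is related to the altitude parametrization in [10]. The second positive result adds the classical normality argument for linear systems [11] (compare [3]). The counterexamples are verified by the standard adjoint sufficiency argument [12]. All of these arguments are written out in full.

The theorem of [1] cannot be proved at its stated strength, because it is false. The contribution of this paper is therefore (a) a disproof, (b) a short proof of the same conclusion under a nose-down margin, and (c) a sharp restriction on where slack can occur when the margin is absent and the reference is nondegenerate. We know of no earlier counterexample or correction.

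Section 2 states the problem and the claim of [1]. Section 3 gives the positive results and Sect. 4 the counterexamples. Section 5 concludes, and the remaining proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Mid-course Dynamics

The independent variable is the downrange $x\in[x_0,x_f]$. The state $q=(y,V,\gamma)$ consists of altitude, speed and flight path angle. With $K=\rho S_{\rm ref}/(2m)$, Eq. (6) of [1] reads

$$
\begin{aligned}
y'&=\tan\gamma,\\
V'&=\frac{T/(mV)-KV(C_{D0}+C_{D2}u_2)}{\cos\gamma}-\frac{g\tan\gamma}{V},\\
\gamma'&=-\frac{g}{V^2}+\frac{KC_{L0}+\big(T/(mV^2)+KC_{L1}\big)u_1}{\cos\gamma}.
\end{aligned}\tag{1}
$$

Here $m>0$ is the mass and $T\ge0$ is the thrust. The constants $g,\rho,S_{\rm ref},C_{D0},C_{D2},C_{L1}$ are positive. We abbreviate (1) as $q'=f(q)+B(q)u$.

### 2.2 Partial Linearization and Relaxation

Let $q^k=(\bar y,\bar V,\bar\gamma)$ be a continuous reference trajectory with $\bar V>0$ and $|\bar\gamma|<\pi/2$. As in [1], $m$ and $T$ are frozen as piecewise continuous functions of $x$. Put $A=\partial_qf(q^k)$, $B=B(q^k)$ and $c=f(q^k)-Aq^k$. The linearized system $q'=Aq+Bu+c$ is

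$$
\begin{aligned}
y'&=a_{13}\gamma+c_y,\\
V'&=a_{22}V+a_{23}\gamma-\beta u_2+c_V,\\
\gamma'&=a_{32}V+a_{33}\gamma+b_{31}u_1+c_\gamma,
\end{aligned}\tag{2}
$$

where $\beta$ is $-b_{22}$ in the notation of [1]. All coefficients are bounded and piecewise continuous. The following four have positive lower bounds:

$$
a_{13}=\sec^2\bar\gamma,\quad a_{32}=\frac{2g}{\bar V^3},\quad
\beta=\frac{K\bar VC_{D2}}{\cos\bar\gamma},\quad
b_{31}=\frac{T/(m\bar V^2)+KC_{L1}}{\cos\bar\gamma}.
$$

The relaxed problem, over measurable controls, is the following.

**P2:** maximize $V(x_f)$ subject to

- Dynamics: Eq. (2).
- State constraints: $0\le y\le y_{\max}$ and $\|q-q^k\|\le\delta_q$.
- Control constraint: $u_1^2\le u_2\le\alpha_{\max}^2$.
- Boundary conditions: $q(x_0)$ given, $y(x_f)=y_f$, $\gamma(x_f)=\gamma_f$.

For computation, [1] discretizes this problem. Its theorem is an almost-everywhere statement, and its proof applies the continuous-time maximum principle to (2). We therefore work in continuous time and make no claim about the discretization.

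Let $(q^*,u^*)$ be an optimal solution, and denote its slack by $s=u_2^*-(u_1^*)^2\ge0$.

**Assumption 1** The trust region is inactive: $\|q^*-q^k\|<\delta_q$ on $[x_0,x_f]$.

**Assumption 2** $0<y_f<y_{\max}$.

**Claim** ([1, Theorem 2]) *Under Assumptions 1 and 2, every optimal solution of P2 has $s=0$ almost everywhere on $[x_0,x_f]$.*

## 3 Lossless Convexification

### 3.1 Tightness under a Nose-Down Margin

Removing slack reduces drag and raises the speed. A faster missile can follow the same path by lowering its angle of attack, and only the limit $u_1\ge-\alpha_{\max}$ can prevent this. Accordingly, define the *last nose-down saturation*

$$
x_s=\inf\Big\{x\in[x_0,x_f):\ \operatorname*{ess\,inf}_{[x,x_f]}u_1^*>-\alpha_{\max}\Big\},
$$

with $x_s=x_f$ if the set is empty.

**Theorem 1** *Under Assumption 1, every optimal solution of P2 has $s=0$ almost everywhere on $[x_s,x_f]$. In particular, if $u_1^*\ge-\alpha_{\max}+\varepsilon$ almost everywhere for some $\varepsilon>0$, then $s=0$ almost everywhere on $[x_0,x_f]$.*

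Theorem 1 does not need Assumption 2. It allows nose-up saturation and any set of contacts with the altitude bounds. The margin is a condition on the optimal control, so it is checked after solving.

### 3.2 Tightness up to an Altitude Contact

The interval of tightness extends further back under a condition on the reference alone.

**Assumption 3** The ratio $r=a_{23}/a_{13}$ is piecewise continuously differentiable, and $r'\ne a_{22}r$ almost everywhere.

Let $x_c$ be the last point of $[x_0,x_s]$ at which $y^*\in\{0,y_{\max}\}$, with $x_c=x_0$ if there is none.

**Theorem 2** *Under Assumptions 1 and 3, every optimal solution of P2 has $s=0$ almost everywhere on $[x_c,x_f]$. In particular, if $0<y^*<y_{\max}$ on $(x_0,x_f]$, then $s=0$ almost everywhere on $[x_0,x_f]$, whether or not the control saturates.*

Under these assumptions, slack can occur only before an altitude contact that is accompanied or followed by nose-down saturation. The next section shows that it does occur there.

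## 4 Counterexamples

**Theorem 3** *The Claim is false. More precisely, let $C_{L0}=0$.*

*(i) There are data satisfying Assumptions 1 and 2 for which P2 has an optimal solution with $q^*=q^k$ that touches the altitude bounds at a single point $\tau>x_0$ and has $s=\alpha_{\max}^2$ on $[x_0,\tau)$.*

*(ii) In gliding flight, there are data satisfying Assumptions 1–3 for which P2 has a unique optimal solution, and this solution has $x_c>x_0$ and $s>0$ on $[x_0,x_c)$.*

Both examples end with a short, saturated push-over from the ceiling. Such an ending makes a trajectory optimal regardless of what precedes it.

**Lemma 1** *Let the reference be given on an interval extending beyond a point $\tau>x_0$. There is an $\ell>0$ such that the following holds whenever $\tau<x_f\le\tau+\ell$. If a feasible pair $(q^*,u^*)$ of P2 satisfies*

$$
y^*(\tau)=y_{\max},\qquad u^*=(-\alpha_{\max},\alpha_{\max}^2)\ \text{ on }[\tau,x_f],\tag{3}
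$$

*then it is optimal, and every optimal pair coincides with it on $[\tau,x_f]$.*

### 4.1 Slack at a Fixed Point of the Iteration

This subsection proves Theorem 3(i). Launch the nonlinear system (1), with its boost and glide phases, from $y_0>0$, $V_0>0$ and $0<\gamma_0<\pi/2$. Apply the control $u=(0,\alpha_{\max}^2)$.

The flight reaches an apex. Indeed, during the climb $V$ is bounded above by some $V_{\max}$. With dots denoting time derivatives,

$$
\frac{d}{dt}(V\cos\gamma)\ge-KV(C_{D0}+C_{D2}\alpha_{\max}^2)\,V\cos\gamma,
\qquad
\dot\gamma=-\frac{g\cos\gamma}{V}\le-\frac{g\cos\gamma_0}{V_{\max}}.
$$

Thus the horizontal speed stays positive, and $\gamma$ reaches zero at a finite downrange $\tau$. Set $y_{\max}=y(\tau)$.

Beyond $\tau$, apply $u=(-\alpha_{\max},\alpha_{\max}^2)$. Then $\gamma'<0$ and the altitude decreases. Take the resulting trajectory, with its own mass and thrust profiles, as the reference $q^k$. Choose $x_f>\tau$ so close to $\tau$ that Lemma 1 applies and $y(x_f)>0$. Set $y_f=y(x_f)$ and $\gamma_f=\gamma(x_f)$.

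Equations (1) and (2) agree at $q=q^k$, so this trajectory is feasible for P2. Assumption 1 holds for every $\delta_q>0$, and Assumption 2 holds by construction. By Lemma 1 the trajectory is optimal, although $s=\alpha_{\max}^2$ throughout the climb. ∎

The Claim therefore fails even when the optimum coincides with its own reference.

### 4.2 A Unique Optimum with Slack

This subsection proves Theorem 3(ii). Let $T=0$ and let $m$ be constant. Choose $\lambda>KC_{D0}$ and $V_0$ with $g<KC_{L1}V_0^2\alpha_{\max}$. Use the reference

$$
\bar y=y_{\max},\qquad \bar V=V_0e^{\lambda(x-x_0)},\qquad \bar\gamma=0 .
$$

Then (2) becomes

$$
y'=\gamma,\qquad
V'=-KC_{D0}V-\frac{g}{\bar V}\gamma-\beta u_2,\qquad
\gamma'=\frac{2gV}{\bar V^3}-\frac{3g}{\bar V^2}+KC_{L1}u_1 .\tag{4}
$$

Put $\mu=\lambda-KC_{D0}>0$. Since $r=-g/\bar V$, we have $r'-a_{22}r=\mu g/\bar V>0$, which is Assumption 3.

Start from $q(x_0)=(y_{\max},V_0,0)$ and fly level with

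$$
u_1^*=\frac{3g/\bar V^2-2gV^*/\bar V^3}{KC_{L1}},\qquad u_2^*=\alpha_{\max}^2 .
$$

At $x_0$ we have $0<u_1^*<\alpha_{\max}$. By continuity this persists on some interval $[x_0,\tau]$, where consequently $s>0$.

At $\tau$, switch to $u^*=(-\alpha_{\max},\alpha_{\max}^2)$, which makes the right derivative of $\gamma^*$ negative. Choose $x_f$ so close to $\tau$ that Lemma 1 applies and $0<y^*<y_{\max}$ on $(\tau,x_f]$. Take the final values of $y^*$ and $\gamma^*$ as $y_f$ and $\gamma_f$. The controls are bounded, so $\delta_q$ can be chosen large enough that no admissible control activates the trust region. Assumptions 1 and 2 hold, and the pair is optimal by Lemma 1. Here $x_s=x_f$ and $x_c=\tau$.

For uniqueness, let $(\delta q,\delta u)$ be any optimal pair minus this one. By Lemma 1 it vanishes on $[\tau,x_f]$. On $[x_0,\tau]$, feasibility gives $\delta y\le0$ and $\delta u_2\le0$. By (4), the quantity $Z=\bar V\delta V+g\,\delta y$ satisfies

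$$
Z'-\mu Z=-\mu g\,\delta y-\beta\bar V\delta u_2\ \ge0,\qquad Z(x_0)=Z(\tau)=0 .
$$

So $e^{-\mu x}Z$ is nondecreasing and vanishes at both ends. Hence $Z=0$, $\delta y=0$ and $\delta u_2=0$. It follows that $\delta V=0$ and $\delta\gamma=\delta y'=0$, and the last equation of (4) gives $\delta u_1=0$. ∎

Thus even the weaker assertion that some optimal solution is tight is false. The example also shows that the interval $[x_c,x_f]$ in Theorem 2 cannot be enlarged in general.

### 4.3 Comparison with the Original Argument

The proof in [1] aims to show that slack forces all multipliers to vanish. In the example of Sect. 4.1, a valid costate is zero before $\tau$ and equals the nonzero function $p$ of Appendix C after $\tau$. This exposes two steps that fail:

- Step (f) of the Appendix of [1] discards the costate jump at the ceiling. However, the costate is known to vanish only on the slack side of the contact.
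- Equation (51) of [1] sets $p_\gamma(x_f)=0$, although $\gamma(x_f)$ is prescribed. In the example, $p_\gamma(x_f)<0$.

The counterexamples do not contradict the tightness observed in the particular simulation of [1].

## 5 Conclusion

The relaxation of [1] is not lossless under its stated assumptions, because a saturated push-over from the ceiling can make artificial drag optimal. With an inactive trust region, it is lossless whenever the optimal angle of attack keeps a margin from its nose-down limit. For a reference satisfying Assumption 3, it is also lossless whenever the altitude bounds are inactive.

## Appendix: Proofs

### A Proof of Theorem 1

Suppose that $\int_{x_s}^{x_f}s\,dx>0$. Fix $\hat x>x_s$ with $\int_{\hat x}^{x_f}s\,dx>0$, and fix $\varepsilon>0$ with $u_1^*\ge-\alpha_{\max}+\varepsilon$ almost everywhere on $[\hat x,x_f]$. By continuity of the integral, we can choose $x_1\ge\hat x$ so that $\eta=\int_{x_1}^{x_f}s\,dx$ is positive and as small as we wish.

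(a) Put $\kappa=a_{32}/b_{31}>0$. Keep the solution unchanged before $x_1$, and on $[x_1,x_f]$ set

$$
y=y^*,\quad\gamma=\gamma^*,\quad V=V^*+w,\quad u_1=u_1^*-\kappa w,\quad u_2=u_1^2 .\tag{5}
$$

The first and third equations of (2) hold for any $w$. The second holds exactly when

$$
w'=hw+\beta s,\qquad h=a_{22}+2\beta\kappa u_1^*-\beta\kappa^2w .\tag{6}
$$

(b) Solve (6) with $w(x_1)=0$. As long as the solution exists,

$$
w(x)=\int_{x_1}^{x}\exp\Big(\int_\xi^xh\Big)\,\beta(\xi)s(\xi)\,d\xi\ \ge0 .\tag{7}
$$

Hence $h\le M:=\sup(|a_{22}|+2\beta\kappa\alpha_{\max})$, and $0\le w\le C\eta$ with $C=e^{M(x_f-x_0)}\sup\beta$. The solution therefore exists up to $x_f$, and (7) gives $w(x_f)>0$.

(c) For small $\eta$ we have $0\le\kappa w\le\varepsilon$, so $|u_1|\le\alpha_{\max}$ and the control constraint holds. The trust region holds for small $\eta$ by Assumption 1. The altitude bounds and final conditions hold because $y$ and $\gamma$ are unchanged. Thus (5) is feasible and has $V(x_f)>V^*(x_f)$, which contradicts optimality. ∎

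### B Proof of Theorem 2

We use the adjoint system $p'=-A^{\mathrm T}p$, that is,

$$
p_y'=0,\qquad p_V'=-a_{22}p_V-a_{32}p_\gamma,\qquad p_\gamma'=-a_{13}p_y-a_{23}p_V-a_{33}p_\gamma .\tag{8}
$$

By Theorem 1, it suffices to exclude slack on a subset of $[x_c,x_s]$ of positive measure. Suppose there is such a subset, so that $x_c<x_s$ and $0<y^*<y_{\max}$ on $(x_c,x_s]$.

If $x_s=x_f$, put $x_2=x_f$. Otherwise, choose $x_2\in(x_s,x_f)$ with $0<y^*<y_{\max}$ on $(x_c,x_2]$. For some $\sigma>0$, the set $E=\{x\in[x_c+\sigma,x_2]:s(x)\ge\sigma\}$ has positive measure.

(a) For bounded measurable $v$ vanishing outside $E$, let $z_v$ solve

$$
z'=Az+(0,0,b_{31}v)^{\mathrm T},\qquad z(x_0)=0 .
$$

We show that the linear map $v\mapsto z_v(x_2)$ is onto $\mathbb R^3$. If it is not, some nonzero solution $p$ of (8) satisfies

$$
0=p(x_2)^{\mathrm T}z_v(x_2)=\int_Ep_\gamma b_{31}v\,dx\quad\text{for all }v .
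$$

Then $p_\gamma=0$ almost everywhere on $E$.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this to $p_\gamma$ gives $p_y+rp_V=0$ almost everywhere on $E$. Applying it to $p_y+rp_V$, on each smooth piece of $r$, gives $(r'-a_{22}r)p_V=0$ almost everywhere on $E$. By Assumption 3, all three components of $p$ vanish at some point. Hence $p\equiv0$, a contradiction.

(b) Choose $v$ with $z_v(x_2)=(0,1,0)^{\mathrm T}$. On $[x_0,x_2]$, use the state $q^*+\eta z_v$ and the control $(u_1^*+\eta v,\,u_2^*)$. For small $\eta>0$, all path and control constraints hold there. Indeed, $s\ge\sigma$ on $E$, $z_v$ vanishes before $x_c+\sigma$, $y^*$ is a positive distance from its bounds on $[x_c+\sigma,x_2]$, and the trust region is inactive.

(c) If $x_2<x_f$, continue by (5) and (6) with $w(x_2)=\eta$. Theorem 1 gives $s=0$ almost everywhere on $[x_2,x_f]$, so

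$$
0<w(x)=\eta\exp\Big(\int_{x_2}^xh\Big)\le\eta\,e^{M(x_f-x_0)} .
$$

Since $x_2>x_s$, this continuation is feasible for small $\eta$, as in step (c) of Appendix A. Whether $x_2<x_f$ or $x_2=x_f$, the final conditions are preserved and the final speed increases. This contradicts optimality. ∎

### C Proof of Lemma 1

(a) Solve (8) forward from $p(\tau)=(1,0,0)^{\mathrm T}$. As $x\downarrow\tau$,

$$
p_\gamma=-a_{13}(\tau)(x-\tau)+o(x-\tau),\qquad
p_V=\tfrac12a_{13}(\tau)a_{32}(\tau)(x-\tau)^2+o\big((x-\tau)^2\big).
$$

Hence there is an $\ell>0$ such that

$$
p_V>0,\qquad b_{31}p_\gamma+2\alpha_{\max}\beta p_V<0\qquad\text{on }(\tau,\tau+\ell].\tag{9}
$$

(b) Let $(q,u)$ be any feasible pair, and put $\delta q=q-q^*$ and $\delta u=u-u^*$. On $[\tau,x_f]$, condition (3) gives

$$
\delta u_1=u_1+\alpha_{\max}\ge0,\qquad
\delta u_2\ge u_1^2-\alpha_{\max}^2\ge-2\alpha_{\max}\,\delta u_1 .
$$

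By (2), (8) and (9),

$$
(p^{\mathrm T}\delta q)'=b_{31}p_\gamma\,\delta u_1-\beta p_V\,\delta u_2
\le(b_{31}p_\gamma+2\alpha_{\max}\beta p_V)\,\delta u_1\le0 .\tag{10}
$$

Since $\delta y(x_f)=\delta\gamma(x_f)=0$, integration gives

$$
p_V(x_f)\,\delta V(x_f)\le\delta y(\tau)=y(\tau)-y_{\max}\le0 .
$$

Thus $\delta V(x_f)\le0$, and $(q^*,u^*)$ is optimal.

(c) If $(q,u)$ is also optimal, then $\delta V(x_f)=0$, so equality holds almost everywhere in (10). By (9), $u_1=-\alpha_{\max}$ almost everywhere on $[\tau,x_f]$, which forces $u_2=\alpha_{\max}^2$. Therefore $\delta u=0$ on this interval. Since $\delta q(x_f)=0$, also $\delta q=0$ there. ∎

## References

1. Kwon HH, Choi HL (2020) A convex programming approach to mid-course trajectory optimization for air-to-ground missiles. Int J Aeronaut Space Sci 21:479–492
2. Açıkmeşe B, Ploen SR (2007) Convex programming approach to powered descent guidance for Mars landing. J Guid Control Dyn 30(5):1353–1366
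3. Açıkmeşe B, Blackmore L (2011) Lossless convexification of a class of optimal control problems with non-convex control constraints. Automatica 47(2):341–347
4. Liu X, Shen Z, Lu P (2016) Exact convex relaxation for optimal flight of aerodynamically controlled missiles. IEEE Trans Aerosp Electron Syst 52(4):1881–1892
5. Malyuta D, Reynolds TP, Szmuk M, Lew T, Bonalli R, Pavone M, Açıkmeşe B (2021) Convex optimization for trajectory generation. arXiv:2106.09125
6. Yang R, Wen W, Yang P, Zhao Z, Huang F (2025) Unified sufficient conditions for exact convex relaxation of nonconvex optimal control problems. IEEE Trans Aerosp Electron Syst
7. Li W, Li L, Xu Z, Gong S (2026) Condensed PIPG sequential convex optimization for reusable-rocket powered landing with strong aerodynamics. arXiv:2608.15582
8. Farivar M, Low SH (2012) Branch flow model: relaxations and convexification (Parts I, II). arXiv:1204.4865
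9. Gan L, Li N, Topcu U, Low SH (2013) Exact convex relaxation of optimal power flow in radial networks. arXiv:1311.7170
10. Jung CG, Lee CH, Tahk MJ (2024) Trajectory optimization for long-range air-launched gliding vehicles using convex programming. In: Congress of the International Council of the Aeronautical Sciences (ICAS 2024), paper 0468
11. Hermes H, LaSalle JP (1969) Functional analysis and time optimal control. Academic Press, New York
12. Mangasarian OL (1966) Sufficient conditions for the optimal control of nonlinear systems. SIAM J Control 4(1):139–152
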